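# Rank paths of Frobenius-regularized PARAFAC: prescribed profiles and exponentially many reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the squared Frobenius norms of the PARAFAC factors is a common way to obtain low-rank tensor estimates, with the penalty weight $\mu$ selecting the rank. The dependence of the rank on $\mu$ is characterized here for global minimizers of the least-squares criterion. With designed data and missing entries, and for $\mu$ above any fixed positive value, the rank can follow any step function that is positive up to a threshold and zero afterwards. Values at the jumps aside, no other profile is possible. For large $N\times N\times N$ arrays with missing entries and $2\le R\le N$ factor columns, the worst-case number of rank changes is $2^{\Theta(NR)}$. Unlike the matrix case, complete data do not make the rank monotone. On a compact range of positive $\mu$, every step function still occurs up to an additive constant, and for $R\ge N$ the rank can reverse direction $2^{\Omega(N)}$ times.

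## I. Introduction

The rank of a data array is seldom known, so imputation methods often overestimate it and let a penalty discard the superfluous components. For a complete matrix this is well understood. Nuclear-norm regularization thresholds the singular values [2], so the rank of an $N\times N$ estimate decreases with the penalty weight $\mu$ and changes at most $N$ times.

Bazerque, Mateos, and Giannakis [1] carried the approach to three-way arrays by penalizing the squared Frobenius norms of the PARAFAC factors. They showed that this amounts to an $\ell_{2/3}$ penalty on the component weights, and that the estimate vanishes beyond an explicit $\mu_{\max}$. In their simulations the average rank falls as $\mu$ grows. Later work supplied other exponents and generalization bounds [3], solution-path algorithms for an elastic-net variant [4], and group-sparse penalties for rank estimation [5]. To the best of my knowledge, neither the possible shapes of the curve of rank against $\mu$ nor its number of steps has been determined.

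This paper asks how much more can be guaranteed about that curve, called the *rank path*. The results concern global minimizers of the least-squares estimator of [1] with identity prior covariances.

1. With missing entries, and for $\mu>\mu_0>0$, the rank path can be any step function that is positive up to a threshold and zero beyond it. The jump locations can be prescribed exactly, and the data can be arbitrarily close to a rank-one tensor. Hence the vanishing result in [1] cannot be strengthened to a monotonicity statement without further assumptions.
2. For large $N\times N\times N$ arrays with missing entries and $2\le R\le N$ columns, the largest number of rank changes is $2^{\Theta(NR)}$, which is exponential in the number of unknowns.
3. With complete data, every step function occurs on a compact range of positive $\mu$, up to an additive constant that cannot be dropped. For $R\ge N$, there can be $2^{\Omega(N)}$ reversals.

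The closest antecedents are the exponentially long paths of the Lasso [6] and the support vector machine [7]. Those examples use specially designed feature vectors, whereas here the measurement operator only selects entries, and in the third result it is the identity. The first result has the form of the theorem on prescribed GMRES convergence curves [8]. Packing unrelated products into one rank-one term goes back to Pan's trilinear aggregation [9]. Appending rank-one slices to emulate unknown entries is known for exact tensor rank [10], [11]; a version for the penalized problem is proved here.

Section II collects basic facts on minimizers. Sections III, IV, and V present the three results in order, and Section VI concludes. Proofs are given in the Appendix.

Tensors are underlined, and $\circ$, $\odot$, and $\circledast$ denote the outer, Khatri-Rao, and Hadamard products. A matrix $\mathbf A$ has rows $\mathbf A_m$, columns $\mathbf a_r$, and entries $A_{mr}$. A *fiber* is obtained by fixing two tensor indices, and a *row slice* by fixing the first. A pair $(n,p)$ of second and third indices is a *position*. All arrays are real, and step functions have finitely many steps.

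## II. Preliminaries

### A. The estimator and its rank path

An *instance* consists of data $\underline{\mathbf Z}\in\mathbb R^{M\times N\times P}$ and a binary mask $\underline{\boldsymbol\Delta}$. For factors $W=(\mathbf A,\mathbf B,\mathbf C)$ with $R$ columns, let $\underline{\mathbf X}(W):=\sum_r\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$ and $\|W\|^2:=\|\mathbf A\|_F^2+\|\mathbf B\|_F^2+\|\mathbf C\|_F^2$. For $\mu>0$, the criterion of [1] is

$$F_\mu(W):=\tfrac12\big\|(\underline{\mathbf Z}-\underline{\mathbf X}(W))\circledast\underline{\boldsymbol\Delta}\big\|_F^2+\tfrac\mu2\|W\|^2. \tag{1}$$

Minimizers are always global, and their tensors $\underline{\mathbf X}(W)$ are the *estimates*. The rank path $\rho_R(\mu)$ is the least tensor rank of an estimate. In the examples below, all estimates have the same rank at the stated values of $\mu$.

Column $r$ is *active* if $(\mathbf a_r,\mathbf b_r,\mathbf c_r)\ne0$, and $\kappa(W)$ counts the active columns. The first unfolding of $\underline{\mathbf X}(W)$ is $\mathbf A\boldsymbol\Pi^T$, where $\boldsymbol\Pi:=\mathbf C\odot\mathbf B$. The row of $\boldsymbol\Pi$ at position $(n,p)$ is $\mathbf B_n\circledast\mathbf C_p$. If the active columns are linearly independent in both $\mathbf A$ and $\boldsymbol\Pi$, then

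$$\operatorname{rank}\underline{\mathbf X}(W)=\operatorname{rank}(\mathbf A\boldsymbol\Pi^T)=\kappa(W). \tag{2}$$

The next facts are standard. Part a) is the usual gap property of $\ell_p$ penalties [12].

**Lemma 1.** *Let $W$ minimize $F_\mu$.*

*a) Every active column satisfies $\|\mathbf a_r\|=\|\mathbf b_r\|=\|\mathbf c_r\|\ge\mu^{1/4}$. Thus $\kappa(W)\le\|\underline{\mathbf Z}\circledast\underline{\boldsymbol\Delta}\|_F^2/(3\mu^{3/2})$.*

*b) If $W'$ minimizes $F_{\mu'}$ and $\mu'>\mu$, then $\|W'\|\le\|W\|$.*

*c) For $c>0$, the triple $cW$ is a minimizer for data $c^3\underline{\mathbf Z}$ and weight $c^4\mu$.*

By a), the optimal cost is independent of $R$ once $R$ is large. The corresponding minimizers are called *unrestricted*. If one of them has at most $R$ active columns, then every minimizer with $R$ columns is unrestricted. It therefore suffices to analyze the examples for large $R$. Part a) also shows that, along a convergent sequence of minimizers with $\mu$ bounded away from zero, $\kappa$ eventually equals its value at the limit.

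### B. Fitting one entry

An observed value $z>0$ and the three factor rows that meet it incur the cost

$$\psi(\mathbf u,\mathbf v,\mathbf w):=\tfrac12\Big(z-\sum_ru_rv_rw_r\Big)^2+\tfrac\mu2\big(\|\mathbf u\|^2+\|\mathbf v\|^2+\|\mathbf w\|^2\big).$$

For $0<\mu\le(z/2)^{4/3}$, define $\lambda\in(0,1]$ and $t>0$ by

$$\mu=\lambda t^4,\qquad z=(1+\lambda)t^3. \tag{3}$$

Both are smooth in $\mu$, and $d\lambda/d\mu>0$. The rows are *off* if they vanish. They are *on* if they are supported on one common column, with entries of modulus $t$ and positive product.

**Lemma 2.** *a) For $0<\mu\le(z/2)^{4/3}$, every minimizer of $\psi$ is on or off. All these configurations are critical points with positive definite Hessian. The on cost minus the off cost is $e(\mu):=\frac12t^6(\lambda-1)$.*

*b) Let $z=T^3$ with $T\to\infty$, and let $\mu$ stay in a compact subset of $(0,\infty)$. Then $\psi\ge\frac32\mu T^2-o(1)$. If $\psi\le\frac32\mu T^2+O(1)$, some column $r$ has*

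$$|u_r|,|v_r|,|w_r|=(1+o(1))T,\qquad u_r^2+v_r^2+w_r^2\ge3T^2-o(1),$$

*and the remaining entries have bounded sum of squares.*

## III. Rank paths with missing entries

### A. Characterization

**Proposition 1.** *Let $0<\mu_0<\mu_1<\dots<\mu_K$, and let $r_1,\dots,r_K$ be positive integers. There is an instance, with dimensions $O(r_1+\dots+r_K)$, such that for every $R\ge\max_kr_k$:*

*a) all estimates have rank $r_k$ when $\mu_{k-1}<\mu<\mu_k$; and*

*b) the only estimate is zero when $\mu>\mu_K$.*

*The data can be taken arbitrarily close to a fixed rank-one tensor.*

Conversely, $\rho_R$ is always a step function by Proposition 3 below. By Lemma 1, it vanishes for large $\mu$ and stays zero once it reaches zero. This gives a complete description.

**Corollary 1.** *Fix $\mu_0>0$. Up to their values at finitely many points, the rank paths on $(\mu_0,\infty)$ are exactly the integer-valued step functions that are positive below some $\mu^*\ge\mu_0$ and zero above it.*

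### B. Sites and probes

The construction has two building blocks. A *site* is an observed entry $(\ell,\ell,\ell)$ of value $z$, with a separate index $\ell$ for each site. By Lemma 2a), each site may choose its column and signs at no cost. An instance made only of sites therefore has tied minimizers of different ranks over a whole range of $\mu$.

Ties are broken by *probes*. A probe is a new row slice observed at a chosen set of positions, with data $\sqrt{\epsilon w}\,\mathbf y$. Here $\epsilon$ is small, $w>0$ is the *weight*, and $\mathbf y$ is the *pattern*. Let $\boldsymbol\Phi$ contain the rows of $\boldsymbol\Pi$ at those positions. The new row of $\mathbf A$ solves a ridge regression, whose optimal cost is $\frac{\epsilon w}2(\|\mathbf y\|^2-g)$ with *gain*

$$g:=\mathbf y^T\boldsymbol\Phi(\boldsymbol\Phi^T\boldsymbol\Phi+\mu\mathbf I)^{-1}\boldsymbol\Phi^T\mathbf y. \tag{4}$$

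After all probe rows are eliminated, the cost is, up to a constant,

$$F^0_\mu-\tfrac\epsilon2G, \tag{5}$$

where $F^0_\mu$ is the cost without probes and $G$ is the weighted sum of gains. As $\epsilon\to0$, every limit of minimizers minimizes $F_\mu^0$. Comparison with any other minimizer of $F_\mu^0$ shows that the limit also maximizes $G$ among them.

A probe *on a set $\mathcal S$ of sites* observes the positions $(\ell,\ell)$, $\ell\in\mathcal S$. Let $\mathcal S_r$ be the members that are on in column $r$, and let $s_\ell$ be the sign of $B_{\ell r}C_{\ell r}$. Then

$$g=\sum_r\frac{\big(\sum_{\ell\in\mathcal S_r}s_\ell y_\ell\big)^2}{|\mathcal S_r|+\lambda}. \tag{6}$$

Probes of different sizes lose gain at different rates as $\mu$ grows. Two competing probes can thus flip a sign at any prescribed $\mu$. Further probes let that sign decide whether other sites share a column or take columns of their own.

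**Remark 1:** The minimizers in the construction satisfy the independence condition for (2), which is an open condition. By compactness and Lemma 1a), their ranks survive small changes of the observed values, on any compact set of $\mu>\mu_0$ that avoids the jumps.

## IV. The number of rank reversals

Proposition 1 spends new slices on every jump. Far more jumps fit in the same array if the signs of the factor entries act as a binary counter driven by $\mu$.

**Proposition 2.** *Let $q\ge1$ and $h\ge2$. There is an instance with dimensions at most $4q+h+5$, and $2^{hq-1}$ increasing values of $\mu$, along which the rank of all estimates alternates between $q$ and $q+1$. This holds for every $R\ge q+1$.*

**Proposition 3.** *For every $M\times N\times P$ instance, $\rho_R$ is a step function with at most $2^{O((M+N+P)R)}$ steps.*

For $N\ge20$, take $q=\min\{R-1,\lfloor N/8\rfloor\}$ and $h=\lfloor N/4\rfloor$, and pad with unobserved slices. The two exponents then match.

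**Corollary 2.** *For $N\ge20$ and $2\le R\le N$, the largest number of changes of $\rho_R$ over $N\times N\times N$ instances is $2^{\Theta(NR)}$.*

**Remark 2:** Two columns already permit exponentially many reversals. For the choice $R=N^2$ suggested in [1], the worst case lies between $2^{\Omega(N^2)}$ and $2^{O(N^3)}$.

## V. Rank paths with complete data

### A. Emulating missing fibers

A very large rank-one component can fit a fiber through it at almost no extra penalty. That fiber then behaves as if it were unobserved. This allows the preceding examples to be converted into complete arrays.

Minimizers are unrestricted in this subsection. An instance *switches cleanly* from $r$ to $r'\ne r$ at an interior point $\nu$ of an interval if two conditions hold there:

- All minimizers have $\kappa=r$ for $\mu<\nu$, and $\kappa=r'$ for $\mu>\nu$.
- For some number $b$, each minimizer at $\nu$ has either $\kappa=r$ and $\|W\|^2>b$, or $\kappa=r'$ and $\|W\|^2<b$.

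**Lemma 3.** *Suppose the missing entries are the union of a family $\mathcal L$ of fibers. Let $I\subset(0,\infty)$ be compact, and let $\mathcal P$ be a set of positions whose fibers are not in $\mathcal L$. Assume that, for all minimizers with $\mu\in I$, the active columns of $\boldsymbol\Pi$ are independent on $\mathcal P$.*

*Then there is a complete array with $2|\mathcal L|+2|\mathcal P|$ additional slices, whose minimizers satisfy (2) on $I$, and for which the following hold.*

*a) If $I$ is finite and all original minimizers have $\kappa=f(\mu)$, then all new ones have $\kappa=f(\mu)+|\mathcal L|$.*

*b) If $I$ is an interval on which the original instance switches cleanly from $r$ to $r'$ at $\nu$, then the new one switches cleanly from $r+|\mathcal L|$ to $r'+|\mathcal L|$, at a point as close to $\nu$ as desired.*

### B. Prescribed profiles and reversals

**Proposition 4.** *The following occur with all entries observed.*

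*a) For any $\mu_k$ and $r_k$ as in Proposition 1, there are data and an integer $d\ge0$ such that all estimates have rank $r_k+d$ on $(\mu_{k-1},\mu_k)$, for every $R\ge d+\max_kr_k$.*

*b) For large $N$, there is an $N\times N\times N$ array for which the rank of all estimates alternates between two consecutive integers along $2^{\Omega(N)}$ increasing values of $\mu$, for every $R\ge N$.*

The constant $d$ cannot be removed, since complete data do impose a restriction.

**Proposition 5.** *Suppose all entries are observed and some estimate at $\mu$ has rank one. Then every minimizer at $\mu'>\mu$ that has an inactive column yields an estimate of rank at most two.*

## VI. Concluding summary

The weight in Frobenius-regularized PARAFAC controls the norm of the optimal factors monotonically, but it does not control their rank in the same way. With missing entries, the possible rank paths above any fixed positive $\mu$ were determined exactly. Their worst-case number of steps was determined up to a constant in the exponent for $2\le R\le N$. Prescribed profiles up to a shift, and exponentially many reversals, persist with complete data.

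These are worst-case results about global minimizers, and they do not exclude regular paths under random data models. The correct exponent remains open for complete data, and for $R$ much larger than $N$.

## Appendix

### I. Proofs of Lemmas 1 and 2

*Lemma 1.* Rescaling the three vectors of a column and applying the arithmetic-geometric mean (AM-GM) inequality shows that their norms are equal. Write the component as $\gamma\underline{\mathbf U}$ with $\|\underline{\mathbf U}\|_F=1$. As a function of $\gamma\ge0$, the cost is a constant plus

$$-y\gamma+\tfrac\tau2\gamma^2+\tfrac{3\mu}2\gamma^{2/3},\qquad \tau:=\|\underline{\mathbf U}\circledast\underline{\boldsymbol\Delta}\|_F^2\le1,$$

for some $y$. At a positive stationary point this equals $\frac12(\mu\gamma^{2/3}-\tau\gamma^2)$. Optimality requires it to be nonpositive, so $\gamma^{4/3}\ge\mu$. Each active column thus costs at least $\frac32\mu^{3/2}$, and comparison with $W=0$ completes a).

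Adding the optimality inequalities at $\mu$ and $\mu'$ gives b). The substitution in c) multiplies (1) by $c^6$. ∎

*Lemma 2.* Put $x=\sum_ru_rv_rw_r$, $q_r=|u_rv_rw_r|^{2/3}$, and $Q=\sum_rq_r$. Then

$$\|\mathbf u\|^2+\|\mathbf v\|^2+\|\mathbf w\|^2\ge3Q\ge3|x|^{2/3}.$$

Equality requires at most one active column, with equal moduli.

For a), it remains to minimize $\frac12(z-t^3)^2+\frac32\mu t^2$. Its positive stationary points satisfy (3) for some $\lambda>0$, and their cost relative to zero is $\frac12t^6(\lambda-1)$. Exactly one has $\lambda\le1$. Up to sign changes, the Hessian is $(t^4-\mu)\mathbf 1\mathbf 1^T+2\mu\mathbf I$ on an active column and $\mu\mathbf I$ on all other coordinates. It is therefore positive definite.

For b), let $\delta=T^3-x$. Since $|x|^{2/3}\ge T^2-|\delta|/T$,

$$\psi\ge\tfrac12\delta^2+\tfrac32\mu\,(T^2-|\delta|/T).$$

This proves the lower bound. Under the assumed upper bound, $\delta=O(1)$ and $Q\le T^2+O(1)$. If $q_r$ is the largest term, then $|x|\le q_r^{1/2}Q$ gives $q_r\ge T^2-O(1)$. The other columns thus have bounded sum of squares, so $u_rv_rw_r=T^3+O(1)$ and $3q_r=3T^2+o(1)$. Finally, the numbers $u_r^2/T^2$, $v_r^2/T^2$, $w_r^2/T^2$ have product tending to one and sum tending to three. Each therefore tends to one. ∎

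### II. Proof of Proposition 1

*Construction.* Set $z=2\mu_K^{3/4}$, so that $\lambda(\mu_K)=1$. The sites are a *leader* $*$, the $K+2$ *controls* $0,1,\dots,K,\diamond$, and $r_k-1$ *followers of type $k$* for each $k$. For a small $\omega>0$, attach the following probes.

- **P1.** For each control $\ell$, a probe at the single position $(*,\ell)$, with pattern and weight one.
- **P2.** For $k=1,\dots,K$, a probe on the sites $0,k$ with pattern $(1,-1)$ and weight $\omega(2+\theta_k)$, and a probe on $0,k,\diamond$ with pattern $(1,1,0)$ and weight $\omega(3+\theta_k)$. Here $\theta_K=2$.
- **P3.** For each follower $f$ of type $k$, a probe on $f,k-1$ and a probe on $f,k$, both with pattern $(1,1)$ and weight $\omega^2$.
- **P4.** For each follower $f$, a probe on all followers, with pattern the indicator of $f$ and weight $\omega^3$.

Finally, change the value at site $\ell$ to $z-\epsilon\zeta_\ell/z$. Formula (5) remains exact if $\frac2z\sum_\ell\zeta_\ell X_{\ell\ell\ell}$ is subtracted from $G$. A site that is on thus pays a *toll* $2\zeta_\ell/(1+\lambda)$. The parameters $\theta_k$ and $\zeta_\ell$ are chosen below.

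The dimensions are as claimed. As $\epsilon\to0$, the observed data tend to the rank-one tensor that equals $z$ on the row slices of the sites and zero on those of the probes.

A *state* is a choice of an on or off configuration for every site. The reduced cost (5) is invariant under:

1. permuting columns, or negating a column of both $\mathbf A$ and $\mathbf B$;
2. negating $B_{\ell r}$ and $C_{\ell r}$, for one site $\ell$ and one column $r$;
3. negating the rows $\mathbf A_\ell$ and $\mathbf B_\ell$, for $\ell=*$ or $\ell=\diamond$.

Indeed, a P1 gain depends only on $\|\mathbf B_*\circledast\mathbf C_\ell\|$, and all patterns vanish at position $(\diamond,\diamond)$. States are identified under these symmetries.

*Step 1: states with all sites on.* Here the tolls contribute a constant. A P1 probe gains $1/(1+\lambda)$ if its two sites share a column, and zero otherwise. For small $\omega$, a maximizer of $G$ therefore places all controls in the leader's column, called the *hub*. Normalize $s_0=1$. By (6), the P2 probes of index $k$ contribute a constant plus

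$$2\omega s_k\frac{\lambda-\theta_k}{(2+\lambda)(3+\lambda)}. \tag{7}$$

The two P3 gains of a follower of type $k$ add up to:

- $4/(1+\lambda)$ outside the hub;
- $4/(2+\lambda)$ in the hub, if $s_{k-1}\ne s_k$;
- $8/(2+\lambda)$ in the hub, if $s_{k-1}=s_k$ and its own sign agrees, and zero if its sign disagrees.

The inequalities $4/(2+\lambda)<4/(1+\lambda)<8/(2+\lambda)$ have uniform margins on $[\mu_0,\mu_K]$. So, for small $\omega$, the follower joins the hub exactly when $s_{k-1}=s_k$. The P4 probes then place the remaining followers in distinct columns.

Let $\sigma_k$ be the resulting state for $s_0=\dots=s_{k-1}=1$ and $s_k=\dots=s_K=-1$. It has $r_k$ active columns. For $k<K$, (7) gives

$$G(\sigma_{k+1})-G(\sigma_k)=\omega\,\frac{4(\lambda-\theta_k)+\omega E_k(\lambda)}{(2+\lambda)(3+\lambda)}, \tag{8}$$

where $E_k$ is independent of $\theta,\zeta$ and is bounded in $C^1$ uniformly in $\omega\le1$. Choose $\theta_k=\lambda(\mu_k)+O(\omega)$ so that (8) vanishes at $\mu_k$. This is its only zero, and its derivative there is positive.

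Fix disjoint small neighborhoods of $\mu_1,\dots,\mu_{K-1}$, independently of $\omega$. Outside the $k$th neighborhood, (7) dominates P3 and P4 and determines $s_k$. Also $s_K=-1$ throughout. Hence, among states with all sites on, $\sigma_k$ is the only maximizer on $[\mu_{k-1},\mu_k]$, except that $\sigma_k$ and $\sigma_{k+1}$ tie at each interior $\mu_k$.

*Step 2: all states at $\mu_K$.* In any state, $G$ is a sum of contributions of the active columns. Set $\zeta_\ell=1/4$ for controls and $\zeta_f=\frac43\omega^2$ for followers of type less than $K$. Choose the tolls of the leader and the type-$K$ followers so that each column of $\sigma_K$ contributes zero at $\mu_K$. They are $\zeta_*=(K+2)/4+O(\omega)$ and $\zeta_f=\omega^2+O(\omega^3)$.

To order one, $G$ is zero if the leader and controls are all off, or all on in one column. Otherwise it is at most $-1/4$. When they are on, (7) forces the signs of $\sigma_K$.

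Next, turning on a follower outside the hub increases its P3 gains by $1$. Inside the hub, the best increase is $5/3$ for types less than $K$, and $1/3$ for type $K$. Comparison with the tolls shows that followers of type less than $K$ join the hub if it exists, and are off otherwise. Followers of type $K$ avoid the hub. They contribute zero when off or alone, and by P4 a negative amount when they share a column.

Thus the maximizers at $\mu_K$ are exactly the states obtained by deleting some, possibly all or none, of the columns of $\sigma_K$. Fix $\omega$ small enough for Steps 1 and 2.

*Step 3: exact jumps.* By Lemma 2a) and the implicit function theorem, each state $\sigma$ continues to a locally unique branch of critical points of (5). The branch is smooth in $(\mu,\epsilon,\theta,\zeta)$. By compactness, for small $\epsilon$ every minimizer with $\mu\in[\mu_0,\mu_K]$ lies on one of these branches. If $n_\sigma$ sites are on, the branch's cost relative to $W=0$ is

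$$V_\sigma=n_\sigma e(\mu)-\tfrac\epsilon2G(\sigma)+O(\epsilon^2). \tag{9}$$

Symmetry 2 and local uniqueness force $B_{\ell r}=C_{\ell r}=0$ unless site $\ell$ is on in column $r$. Stationarity then forces $A_{\ell r}=0$ as well. On this subspace the reduced cost separates exactly over columns. Hence $V_\sigma$ is a sum of column costs, each unchanged when other columns are deleted. Each is strictly increasing in $\mu$, because $e'(\mu)=\frac32t^2>0$.

Now impose two sets of equations:

- $V_{\sigma_k}=V_{\sigma_{k+1}}$ at $\mu_k$, for each $k<K$;
- every column cost of $\sigma_K$ vanishes at $\mu_K$.

After division by $\epsilon$, they extend smoothly to $\epsilon=0$, where they hold by construction. The unknowns are $\theta_1,\dots,\theta_{K-1}$, $\zeta_*$, and the type-$K$ tolls. At $\epsilon=0$, the $k$th equation of the first set involves only $\theta_k$. Each equation of the second set involves exactly one of the unknown tolls. The Jacobian is thus triangular with nonzero diagonal, and an $O(\epsilon)$ adjustment solves all equations exactly.

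Choose a short interval $[\mu_K-\delta,\mu_K]$ on which every state excluded in Step 2 has gain strictly below $G(\sigma_K)$. Since $e\le0$, (9) shows that these states lose to $\sigma_K$ for small $\epsilon$. The column costs of $\sigma_K$ are negative before $\mu_K$, so no column is deleted there. At $\mu_K$, zero is a minimizer, and Lemma 1b) gives part b).

On $[\mu_0,\mu_K-\delta]$, $e$ is negative and bounded away from zero, so all sites are on. Step 1 and (9) leave only $\sigma_k$ away from the jumps, and only $\sigma_k,\sigma_{k+1}$ near $\mu_k$. The function $2(V_{\sigma_k}-V_{\sigma_{k+1}})/\epsilon$ is $C^1$-close to (8) and vanishes at $\mu_k$. It therefore changes sign only there. Distinct active columns involve disjoint sets of sites, so (2) applies and proves a).

For later use, note that $\partial_\mu V_\sigma=\frac12\|W\|^2$, with the probe rows included in $W$. The positive derivative of $V_{\sigma_k}-V_{\sigma_{k+1}}$ at $\mu_k$ thus makes the switch clean whenever $r_k\ne r_{k+1}$. ∎

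### III. Proof of Proposition 2

*Step 1: free signs.* Use first indices $v_1,\dots,v_q$. In the other two modes use these labels together with $0,1,\dots,h$. In row slice $v_\ell$, observe all positions $(n,n)$ with these labels. The values are $T^3$ for $n=v_\ell$, zero for the other $v_{\ell'}$, and $T$ for $n=0,\dots,h$.

An exact fit with $q$ columns costs $\frac\mu2(3qT^2+2q(h+1))$. Consider minimizers as $T\to\infty$, and apply Lemma 2b) to the $q$ large entries, which use disjoint rows. All other residuals and rows are bounded, and each $v_\ell$ has one large column. The observed zeros force these columns to be distinct. Call them *pinned*, number them $1,\dots,q$, and normalize their signs so that $A_{v_\ell\ell}>0$.

The entry $(v_\ell,j,j)$ now gives $B_{j\ell}C_{j\ell}\to1$ for $j=0,\dots,h$. By AM-GM, these entries and the large ones exhaust the cost of the exact fit up to $o(1)$. Hence $|B_{j\ell}|,|C_{j\ell}|\to1$, and all remaining entries tend to zero. By Lemma 1a), only the pinned columns are active for large $T$.

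Each pair $(B_{j\ell},C_{j\ell})$ can be negated without changing the cost. Thus every choice of sign vectors $\mathbf B_j=\mathbf C_j\in\{\pm1\}^q$ is a limit of minimizers.

Add sites $u_0,\dots,u_q$ of value $z$, with new indices. For $\mu<(z/2)^{4/3}$ they are on, in arbitrary columns. The gains below are first evaluated on these limiting configurations.

*Step 2: placing the sites.* The first group of probes consists of:

- for $r=1,\dots,q$, a probe at the single position $(1,u_r)$ with pattern one;
- for $r=1,\dots,q$, a probe on $u_1,\dots,u_q$ with pattern the indicator of $u_r$;
- a probe on $u_0,u_2,\dots,u_q$ with pattern the indicator of $u_0$.

The first kind has positive gain exactly when $u_r$ is in a pinned column. By (6), the other kinds are maximized when the indicated site shares its column with no other site of that probe. So the total is maximal exactly when $u_1,\dots,u_q$ occupy distinct pinned columns, and $u_0$ is either with $u_1$ or in an unpinned column.

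Renumber the pinned columns so that $u_r$ is in column $r$. The row of $\boldsymbol\Pi$ at $(j,u_r)$ is then $t s_{jr}\mathbf e_r^T$. The $hq$ signs $s_{jr}$, with $1\le j\le h$, are free. The row at $(0,0)$ is $\mathbf 1^T$ on the pinned columns.

*Step 3: the counter.* Put $c=2^{-hq-1}z$. Let the numbers $y_{jr}$ enumerate $c,2c,\dots,2^{hq-1}c$, with $y_{11}$ the smallest and $y_{21}$ the largest. Define

$$x_r:=\sum_{j=1}^hy_{jr}s_{jr},\qquad S:=\sum_rx_r,\qquad \alpha:=ht^2+\mu.$$

The second group contains a probe with pattern $y_{jr}$ at $(j,u_r)$ and $1$ at $(0,0)$. On the pinned columns, it has $\boldsymbol\Phi^T\boldsymbol\Phi+\mu\mathbf I=\alpha\mathbf I+\mathbf 1\mathbf 1^T$ and $\boldsymbol\Phi^T\mathbf y=t\mathbf x+\mathbf 1$. By (4), its gain is a sign-independent term plus

$$\frac{t^2}{\alpha}\|\mathbf x\|^2-\frac{t^2}{\alpha(\alpha+q)}\Big(S-\frac\alpha t\Big)^2. \tag{10}$$

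To remove the first term, include $h$ more probes that observe exactly the positions $(j,u_r)$ with $j,r\ge1$. With $\mathbf y_r=(y_{jr})_j$, choose their patterns so that for each $r$,

$$\sum_{i=1}^h\mathbf y_r^{(i)}\mathbf y_r^{(i)T}=\|\mathbf y_r\|^2\mathbf I-\mathbf y_r\mathbf y_r^T.$$

This is possible because the right side is positive semidefinite. Their gains and the first term of (10) add up to the constant $(t^2h/\alpha)\sum_r\|\mathbf y_r\|^2$. The group therefore selects the value of $S$ nearest to $\alpha/t$.

By (3), $\alpha/t=ht+z-t^3$. As $\mu$ runs through $(0,(z/2)^{4/3})$, this moves continuously from $hz^{1/3}$ to a value above $z/2$. Take $z$ large enough that $hz^{1/3}<c$. There are then increasing values $\mu_k$ with

$$\alpha/t=(2k-1)c,\qquad k=1,\dots,2^{hq-1}.$$

Each of these numbers equals $S$ for exactly one sign pattern. In these patterns the leading sign $s_{21}$ is positive, while the last sign $s_{11}$ alternates with $k$.

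*Step 4: reading the last sign.* The third group is one probe at positions $(1,u_0),(2,u_0)$ with pattern $(1,1)$. Given Step 2, its gain is positive exactly when $u_0$ is with $u_1$ and $s_{11}=s_{21}$. The fourth group is one probe on $u_0,u_1$ with pattern $(1,0)$, which prefers separate columns.

Give the four groups weights $1,\omega,\omega^2,\omega^3$. Only finitely many configurations and values $\mu_k$ are involved, so for small $\omega$ the groups are maximized in order. Site $u_0$ then occupies a pinned column if $s_{11}=1$, and an unpinned column otherwise.

The gains are continuous, so the same placement is selected among the exact minimizers of Step 1 for a fixed large $T$. Their $q$ or $q+1$ active columns are independent on the rows $v_1,\dots,v_q,u_0$ of $\mathbf A$, and on the corresponding diagonal positions of $\boldsymbol\Pi$. Finally take $\epsilon$ small. The observation after (5), Lemma 1a), and (2) give the alternating ranks.

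There are $4q+h+5$ row slices, and the other two dimensions equal $2q+h+2$. ∎

### IV. Proof of Proposition 3

Two standard results are used. First, a formula with one block of $k$ quantified real variables, two free variables, and a bounded number of polynomials of bounded degree has a quantifier-free equivalent with $2^{O(k)}$ polynomials of degree $2^{O(k)}$ [13]. Second, $s$ bivariate polynomials of degree at most $D$ admit a sign-invariant cylindrical decomposition with $(sD)^{O(1)}$ cells [14, Ch. 11].

For $0\le r\le R$, let $\mathcal E_r$ be the set of pairs $(\mu,v)$, $\mu>0$, for which there are $W$ with $R$ columns and $W'$ with $r$ columns satisfying

$$F_\mu(W)=v,\qquad\|\underline{\mathbf X}(W)-\underline{\mathbf X}(W')\|_F^2=0.$$

These equations have degree at most six and at most $2(M+N+P)R$ quantified variables. One cylindrical decomposition with $2^{O((M+N+P)R)}$ cells is therefore adapted to all the $\mathcal E_r$.

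Now $\rho_R(\mu)\le r$ exactly when the lowest point of $\mathcal E_R$ above $\mu$ belongs to $\mathcal E_r$. This condition is constant on each cell of the $\mu$-axis. ∎

### V. Proof of Lemma 3

*Step 1: a limiting argument.* Say that instances indexed by $T\to\infty$ *approximate* a given instance *with offset $d$* if there are constants $c_T$ with the following property. For any $\mu_T\to\mu$ in $I$ and corresponding minimizers $W_T$, some subsequence and some original minimizer $W$ at $\mu$ satisfy

$$\kappa(W_T)=\kappa(W)+d,\qquad\|W_T\|^2-c_T\to\|W\|^2.$$

The property in a) then holds with offset $d$ for large $T$.

Clean switches also persist. By compactness and Lemma 1a), the two alternatives that define a clean switch hold throughout some $[\nu-\delta,\nu+\delta]$. For large $T$ they hold there for the new instance, with the counts shifted by $d$ and $b$ replaced by $b+c_T$. The counts are also the required ones on $I\setminus(\nu-\delta,\nu+\delta)$. By Lemma 1b), once the alternative of smaller norm occurs, the other cannot occur at a larger $\mu$. So there is one clean switch, within $\delta$ of $\nu$.

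The complete array is obtained by finitely many such approximations. Throughout, the missing entries are the union of the current family $\mathcal L$, whose fibers extend through any new slices that they cross. A factor row is *free* if its index is not a fixed index of any fiber in $\mathcal L$.

*Step 2: marking the columns.* For each position in $\mathcal P$, append a row slice with value $1/T$ there and zero at its other observed positions. By (5), this approximates the instance with offset zero. It also preserves independence on $\mathcal P$ for large $T$. At a minimizer, the new rows of $\mathbf A$ form the matrix

$$T^{-1}\boldsymbol\Pi_{\mathcal P}(\boldsymbol\Phi^T\boldsymbol\Phi+\mu\mathbf I)^{-1},$$

where $\boldsymbol\Phi$ contains the rows of $\boldsymbol\Pi$ at the observed positions. Its active columns are independent. So (2) holds, and every active column has a nonzero entry in a free row.

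*Step 3: removing one fiber.* Assume that every active column of every minimizer has a nonzero entry in a free row. Take a fiber in $\mathcal L$, say $(\cdot,n,p)$; the other two directions are treated symmetrically. Delete it from $\mathcal L$ and append a row slice with a new index $0$. Put $T^3$ at $(0,n,p)$ and zero at every other newly observed entry.

Given an old minimizer $W$, add a column with $\mathbf b=T\mathbf e_n$, $\mathbf c=T\mathbf e_p$, $a_0=T$, and $a_m=-X_{mnp}(W)/T^2$. This fits all new observations. The new optimal cost is therefore at most

$$\min F_\mu+\tfrac32\mu T^2+o(1). \tag{11}$$

By Lemma 2b), a new minimizer $W_T$ has one large column

$$(u\mathbf e_0+\boldsymbol\alpha,\;v\mathbf e_n+\boldsymbol\beta,\;w\mathbf e_p+\boldsymbol\gamma),\qquad\alpha_0=\beta_n=\gamma_p=0,$$

with $|u|,|v|,|w|\sim T$. All other factor entries have bounded sum of squares, and all residuals are bounded. By Lemma 1a), $\kappa(W_T)$ is bounded too.

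Form $\widetilde W_T$ by deleting row $0$ and replacing the large column by $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$. Among the previously observed entries, only those of the form $(m,n,p')$ or $(m,n',p)$ change.

If $(m,n,p')$ was observed, then its fiber $(\cdot,n,p')$ is not in $\mathcal L$, so $(0,n,p')$ is an observed zero. It follows that $\gamma_{p'}=O(T^{-2})$, and the change $\alpha_mv\gamma_{p'}$ is $O(1/T)$. The other case is identical. Also,

$$\|W_T\|^2-\|\widetilde W_T\|^2\ge u^2+v^2+w^2\ge3T^2-o(1).$$

Comparison with (11) shows that a subsequence of $\widetilde W_T$ tends to an old minimizer $W$, with $\|W_T\|^2-3T^2\to\|W\|^2$.

It remains to exclude an active column of $W$ hidden inside the large one. If $m$, $n'$, or $p'$ indexes a previously free row, then $(m,n,p)$, $(0,n',p)$, or $(0,n,p')$, respectively, is an observed zero. The corresponding entry of $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$ is thus $O(T^{-2})$. The limit of this column vanishes on all free rows, so it is inactive by assumption. Lemma 1a) keeps the other active columns active in the limit. Hence the offset is one.

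Both working assumptions persist for large $T$. Free rows remain free, and the large column is nonzero in the new free row. For independence, add to $\mathcal P$ the position of the large entry. The large column of $\boldsymbol\Pi$, divided by $T^2$, tends to a signed unit vector there. The other active columns tend to independent vectors on the old $\mathcal P$.

*Step 4: completing the array.* Apply Step 2, then Step 3 once for each fiber, and then Step 2 again to obtain (2). Each $T$ is fixed before the next is chosen. No entry remains missing, and the total offset is $|\mathcal L|$. The number of added slices is $|\mathcal P|+|\mathcal L|+(|\mathcal P|+|\mathcal L|)$. ∎

### VI. Proofs of Propositions 4 and 5

*Proposition 4.* First check that Lemma 3 applies. Let $\mathcal J_m$ and $\mathcal K_m$ be the second and third indices observed in row slice $m$. In both constructions, any position in $\mathcal J_m\times\mathcal K_m$ that is observed in some slice is also observed in slice $m$:

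- In Appendix II, the only off-diagonal positions are $(*,\ell)$, and slices involving $*$ have a single observation.
- In Appendix III, the only off-diagonal positions are $(j,u_r)$ with $1\le j\le h$. A slice that involves $j$ in the second mode and $u_r$ in the third observes that position.

So for every missing entry $(m,n,p)$, either $n\notin\mathcal J_m$, or $p\notin\mathcal K_m$, or $(n,p)$ is never observed. In each case the entry lies on an entirely missing fiber. The observed diagonal positions serve as $\mathcal P$.

For a), put $L=\mu_K/\mu_0$. Appendix II gives an instance that switches cleanly from one column to two at $\mu=1$, on the interval $[1/(4L),4L]$. Lemma 3b) gives a complete array with one upward unit jump on that interval, located in $(1/2,2)$. By Lemma 1c), it can be rescaled to jump at any chosen interior $\mu_k$ and nowhere else in $[\mu_0,\mu_K]$. A downward unit jump at $\mu_k$ is supplied by the scalar $2\mu_k^{3/4}$.

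Take the block-diagonal sum of $|r_{k+1}-r_k|$ arrays of the appropriate kind for each $k<K$. Add large scalars if needed to make $d\ge0$. The cost of any $W$ is the sum of its costs on the diagonal blocks, plus half the squared norm of its off-block entries. Using disjoint columns attains the sum of the block minima.

Every unrestricted estimate is therefore a block-diagonal sum of block estimates. By (2), its unfolding rank is the sum of their tensor ranks, and so is its own tensor rank. The minimizer with disjoint columns needs only $r_k+d$ of them, which proves a).

For b), set $n=\lfloor\sqrt N/3\rfloor$, $q=\lfloor n/8\rfloor$, and $h=\lfloor n/4\rfloor$. Apply Lemma 3a) to Proposition 2. Here $|\mathcal L|\le3n^2$ and $|\mathcal P|\le n$, so all dimensions and column counts are at most $9n^2\le N$. Padding with observed zero slices does not change the ranks. Finally, $hq=\Omega(N)$. ∎

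*Proposition 5.* Rescale so that $\mu'=1$. Write the rank-one estimate at $\mu$ as $\gamma\underline{\mathbf U}$, with $\gamma>0$ and $\|\underline{\mathbf U}\|_F=1$. Its cheapest factorization is one balanced column, with $\|W\|^2=3\gamma^{2/3}$. Stationarity in $\gamma$ gives $\langle\underline{\mathbf Z},\underline{\mathbf U}\rangle\ge\gamma$.

Let the minimizer at $\mu'$ have estimate $\underline{\mathbf X}'$ and $k$ active columns, with $g_r:=\|\mathbf a_r\|^2\ge1$. Placing $\underline{\mathbf U}$ in an inactive column cannot lower the cost, so $\langle\underline{\mathbf Z}-\underline{\mathbf X}',\underline{\mathbf U}\rangle\le2$. Together with Lemma 1b), this yields

$$\Big(\sum_rg_r\Big)^{3/2}\le\gamma\le2+\langle\underline{\mathbf X}',\underline{\mathbf U}\rangle\le2+\sum_rg_r^{3/2}.$$

The difference $(\sum_rg_r)^{3/2}-\sum_rg_r^{3/2}$ is nondecreasing in each $g_r$. Hence $k^{3/2}-k\le2$, which forces $k\le2$. ∎

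## References

[1] J. A. Bazerque, G. Mateos, and G. B. Giannakis, "Rank regularization and Bayesian inference for tensor completion and extrapolation," arXiv:1301.7619, 2013.

[2] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, vol. 20, 2010.

[3] J. Fan, L. Ding, C. Yang, Z. Zhang, and M. Udell, "Euclidean-norm-induced Schatten-$p$ quasi-norm regularization for low-rank tensor completion and tensor robust principal component analysis," *Trans. Mach. Learn. Res.*, 2023.

[4] S. Shi, X. Li, A. Sitek, and Q. Li, "Learning the sparse and low rank PARAFAC decomposition via the elastic net," arXiv:1705.10015, 2017.

[5] Z. Wang, M. Bai, L. Chen, and X. Zhao, "Group sparse-based tensor CP decomposition: Model, algorithms, and applications in chemometrics," arXiv:2501.03776, 2025.

[6] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

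[7] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, 2012.

[8] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 17, 1996.

[9] V. Ya. Pan, "Strassen's algorithm is not optimal: Trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations," in *Proc. FOCS*, 1978.

[10] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, 1990.

[11] H. Derksen, "Matrix completion and tensor rank," *Linear Multilinear Algebra*, vol. 64, 2016.

[12] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, 2010.

[13] S. Basu, R. Pollack, and M.-F. Roy, "On the combinatorial and algebraic complexity of quantifier elimination," *J. ACM*, vol. 43, 1996.

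[14] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
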